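\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}

\providecommand{\keywords}[1]{\par\addvspace\baselineskip
\noindent{\bf Keywords:}\enspace\ignorespaces#1}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\ve}{\varepsilon}
\newcommand{\G}{{\cal G}}

\begin{document}

\mainmatter

\title{A Short Proof of Distributed Selection in $O(\log n)$ Time with $O(n)$ Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of Distributed Selection}
\authorrunning{}
\institute{}
\maketitle

\begin{abstract}
We study selection among $n$ numbered processors, any two of which can communicate directly. Each starts with one $b$-bit item, and in one step it may send one and receive one message of $\max(b,\lg n)$ bits. Berman and Fukuyama showed that the $k$th smallest item can be found deterministically in $O(\log n)$ steps with $O(n\log\log n)$ messages. Their proof combines a hierarchy of comparator gadgets with the AKS sorting network. We give a short proof that needs neither, and that uses only $O(n)$ messages. Its core is a comparator network of logarithmic depth separating the $k$ smallest inputs from the rest, analyzed by two inequalities and one induction. Classical regular sampling then makes the number of messages linear. The proof is elementary and self-contained.

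\keywords{distributed selection, selection network, $\ve$-halver, regular sampling, communication network}
\end{abstract}

\section{Introduction} \label{Introduction}

In the {\em distributed $k$-selection problem}, $n$ numeric items are spread over a completely connected network $\G$ of $n$ processors, one item to each, and the processors must find the $k$th smallest by exchanging short messages. The two costs of interest are the number of parallel steps and the total number of messages.

Berman and Fukuyama \cite{BF15} proved that $O(\log n)$ steps and $O(n\log\log n)$ messages suffice for a deterministic algorithm, and that the time bound is asymptotically optimal. Their paper surveys the earlier work on distributed selection. Their proof starts from {\em $\ve$-halvers}, comparator networks of constant depth that split their inputs approximately at the median. From these it builds several recursive families of gadgets, and from the gadgets a network of depth $O(\log\log n)$ that leaves few {\em strangers}, or items on the wrong side of the median. It then finishes with three calls to the sorting network of Ajtai, Koml\'os and Szemer\'edi \cite{AKS}. A complete account must therefore include the analysis of the AKS network, which remains substantial after the simplifications by Paterson \cite{Paterson} and Seiferas \cite{Seiferas}.

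Two other lines of work are close to ours. The first concerns comparator networks that separate the smaller half of $n$ inputs from the larger half. Pippenger \cite{Pippenger} obtained size asymptotic to $2n\lg n$ with depth $O(\log^2 n)$, and Jimbo and Maruoka \cite{JM} obtained depth $O(\log n)$ by a direct construction that does not sort. The second is selection by {\em regular sampling}, in which evenly spaced members of sorted groups are used to bracket the answer. It appears in the work of Munro and Paterson \cite{MP80} and of Cole and Yap \cite{CY85}, and in message passing models in \cite{Tiskin,Nowicki}. With shared memory, Han \cite{Han} achieved $O(\log n)$ time and $O(n)$ operations on the EREW PRAM.

We give a short proof of the main theorem of \cite{BF15} in the following stronger form. The model is stated in full in Section~\ref{Def}.

\begin{theorem} \label{MainClaim}
For every item length $b$ and every $1\le k\le n$, a deterministic algorithm finds the $k$th smallest of $n$ items on the communication network $\G$ in time $O(\log n)$ with $O(n)$ messages. \qed
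\end{theorem}

The guiding observation is that a network which keeps halving the number of strangers need not hand over to a sorting network. It can continue until none is left. This gives our one tool.

\begin{theorem} \label{Separator}
For all $1\le k\le m$, there is a comparator network on $m$ wires whose first $k$ outputs are the $k$ smallest inputs, in some order. Its depth is at most $(19\lceil \lg m\rceil+1)\,d$, where $d$ is an absolute constant bounding the depth of a $1/384$-halver. \qed
\end{theorem}

Depth $O(\log m)$ for this task is known \cite{AKS,JM}, and the sampling that leads from Theorem~\ref{Separator} to Theorem~\ref{MainClaim} is classical. Our contribution is the brief construction and analysis of the network. Its outline follows \cite{BF15}, and ultimately \cite{AKS}: strangers are pushed through geometrically shrinking blocks toward a shrinking center, and an invariant bounds their number beyond each block boundary. The saving has two sources. We use only plain halvers on intervals of wires, so no hierarchy of gadgets is needed. We also reason only about counts that no comparator can increase, so each bound, once obtained, survives whatever is done at the other scales.

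Section~\ref{Def} fixes the model and proves that halvers exist. Section~\ref{Gadgets} derives two inequalities from them. Theorem~\ref{Separator} is proved in Section~\ref{Network} and Theorem~\ref{MainClaim} in Section~\ref{Selection}, and Section~\ref{Remarks} has closing remarks. The Appendix, which is needed only if one wants the wiring to be explicit, is the one place where an outside theorem is used.

\section{Terminology and Basic Facts} \label{Def}

The {\em communication network} $\G$ consists of processors $v_1,\ldots,v_n$ without shared memory. Each knows its index, $n$ and $k$, and initially holds one $b$-bit item. In one step a processor may send one message of $\max(b,\lg n)$ bits to any other. Our algorithm never delivers two messages to one processor in the same step. Time is the number of steps, and the answer must reach a designated processor. We break ties by attaching to each item the index of its first owner. The items are then distinct, and each fits in $O(1)$ messages.

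Arrange the processors in a balanced binary tree. A pass up and a pass down compute a sum or a maximum and announce it to all, in $O(\log n)$ time with $O(n)$ messages. At the same cost we can {\em pack} a set of marked items held by different processors, that is, copy them to $v_1,v_2,\ldots$, one to each, and announce their number. The upward pass counts the marked items in each subtree. The downward pass allots each subtree an interval of that many destinations. Every marked item is then sent directly to its destination.

A {\em comparator network} acts on a row of {\em wires}, each holding one item. A comparator joins two wires and puts the smaller of their items on the left one. A {\em layer} is a set of comparators on disjoint wires, and the {\em depth} is the number of layers. With one processor per wire, $\G$ simulates a layer on $m\le n$ wires in $O(1)$ time with $O(m)$ messages: the two ends of each comparator exchange copies of their items.

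A comparator network on $2u$ wires is an {\em $\ve$-halver} if, for every input and every $z\le u$, at most $\ve z$ of the $z$ largest items end in the left half, and at most $\ve z$ of the $z$ smallest end in the right half. Halvers of constant depth are due to \cite{AKS}. We include the standard argument by random matchings.

\begin{lemma} \label{Halver}
For all $\ve\in(0,1)$ and $u\ge 1$, there is an $\ve$-halver on $2u$ wires of depth $d=\lceil 3/\ve^2\rceil$.
\end{lemma}
\begin{proof}
Use as layers $d$ independent, uniformly random perfect matchings between the two halves. The value on a left wire never increases and that on a right wire never decreases. So at the end, every left wire holds a smaller item than each of its neighbors in the matchings.

Suppose the condition on the $z$ largest items fails for some input. Their final positions form a set $W$ of $z$ wires whose part $U$ in the left half has $|U|>\ve z$, and all neighbors of $U$ lie in $W\setminus U$. For a fixed $W$ with $|U|>\ve z$, the last event has probability at most
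\[
\left(\frac{|W\setminus U|}{u}\right)^{d|U|}
\le \left(\frac{(1-\ve)z}{u}\right)^{d\ve z}
\le \left(\frac{z}{e^{3}u}\right)^{z}.
\]
There are $\binom{2u}{z}\le (2eu/z)^z$ choices of $W$, and the smallest items are treated symmetrically. Hence the network fails to be an $\ve$-halver with probability at most $2\sum_{z\ge1}(2/e^{2})^z<2\sum_{z\ge1}3^{-z}=1$.
\qed
\end{proof}

From now on $\ve=1/384$, and one $\ve$-halver of each size is fixed in advance.

\section{Two Gadgets from Halvers for Selection} \label{Gadgets}

Fix $1\le k\le m$ and number the wires $-k+1,\ldots,m-k$, so that the $k$ smallest inputs belong on the wires $\le 0$. To avoid boundary cases, add a dummy wire for every other integer. The dummy items increase from left to right, those on the left being below all inputs and those on the right above all inputs. A comparator touching a dummy wire never swaps, so all such comparators are deleted from the finished network.

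Call the $k$ smallest inputs and the left dummies {\em small}, and all other items {\em large}. A {\em stranger} is a large item on a wire $\le0$ or a small item on a wire $>0$. At any moment, and for an integer $p\ge0$, let
\begin{align*}
L(p)&=\text{the number of large items on the wires $\le -p$},\\
R(p)&=\text{the number of small items on the wires $>p$},\\
s(p)&=\max\big(L(p),R(p)\big).
\end{align*}
Three facts are immediate.
\begin{enumerate}[a)]
\item $L(0)=R(0)\le m$, since exactly $k$ inputs are small.
\item $s(p)$ is non-increasing in $p$, and $s(p)=0$ for $p\ge m$.
\item No comparator increases any $L(p)$ or $R(p)$, since a swap of a large item with a small one moves the large item to the right.
\end{enumerate}

Let $H(p,u)$ be the $\ve$-halver whose left half is the interval of wires $(p-u,p]$ and whose right half is $(p,p+u]$. Our first gadget is $H(0,u)$, which cancels strangers near the center. The second is the {\em funnel} $F(u)$, which moves strangers toward the center:
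\[
\text{for $i=7,6,\ldots,2$ in this order, apply $H(-iu,u)$ and $H(iu,u)$.}
\]
It has depth $6d$ and touches only the wires in $(-8u,-u]\cup(u,8u]$.

\begin{lemma} \label{GadgetLemma}
Let $s$ and $s'$ denote the counts before and after a gadget is applied.
\begin{enumerate}[i)]
\item For $H(0,u)$, we have $s'(0)\le s(u)+\ve u$.
\item For $F(u)$, if $s(u)\le u$, we have $s'(2u)\le s(8u)+6\ve\, s(u)$.
\end{enumerate}
\end{lemma}
\begin{proof}
i): Of the $2u$ items entering the halver, at most $u$ are large or at most $u$ are small. By symmetry assume the former. Then at most $\ve u$ large items end in $(-u,0]$, and at most $s(u)$ lie further left. This bounds $L(0)$ after the halver, which equals $s'(0)$ by a).

ii): Each $H(-iu,u)$ acts on wires $\le -u$, so by c) it receives at most $s(u)\le u$ large items. It leaves at most $\ve\, s(u)$ of them in its left half. Thus, right after it,
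\[
L(iu)\le L\big((i+1)u\big)+\ve\, s(u).
\]
By c), these six inequalities can be chained, giving $L(2u)\le s(8u)+6\ve\, s(u)$ at the end. The bound on $R(2u)$ is symmetric.
\qed
\end{proof}

\section{Removing All Strangers by a Comparator Network of Depth $O(\log m)$} \label{Network}

We now prove Theorem~\ref{Separator}. Put $h=2^{\lceil\lg m\rceil}$ and build the network as follows.

\begin{itemize}
\item It has one {\em segment} for each $r=h/2,\,h/4,\ldots,1$, in this order.
\item Segment $r$ applies $H(0,4r)$, and then the funnels $F(r),F(2r),F(4r),\ldots,F(h/2)$ in any order.
\item After the last segment comes one more halver, $H(0,2)$.
\end{itemize}

Funnels whose values of $\lg u$ are congruent modulo 3 touch disjoint wires. So the funnels of a segment can run in three parallel batches, and the segment has depth at most $d+3\cdot 6d=19d$. This gives the claimed total depth.

Correctness rests on the invariant
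\begin{equation} \label{Invariant}
s(0)\le r, \qquad\text{and}\qquad s(w)\le \frac{r^3}{w^2}\quad\text{for all } w=1,2,4,8,\ldots
\end{equation}
For $w\le r$ the second bound follows from the first by b), and for $w>h$ it holds because $s(w)=0$. In particular, (\ref{Invariant}) is true of the input with $r=h$.

\begin{lemma} \label{InvariantLemma}
The invariant (\ref{Invariant}) holds at the end of each segment $r$.
\end{lemma}
\begin{proof}
By induction, (\ref{Invariant}) holds with $2r$ in place of $r$ when the segment begins. By c), we therefore have $s(w)\le 8r^3/w^2$ throughout the segment, for every power of two $w$. Lemma~\ref{GadgetLemma}~i) shows that $H(0,4r)$ achieves
\[
s(0)\le \frac{8r^3}{(4r)^2}+4\ve r=\frac r2+4\ve r\le r .
\]
From then on $s(u)\le s(0)\le r\le u$ for all $u\ge r$. So Lemma~\ref{GadgetLemma}~ii) applies to every funnel $F(u)$ of the segment, which achieves
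\[
s(2u)\le \frac{8r^3}{(8u)^2}+6\ve\cdot\frac{8r^3}{u^2}
=\left(\frac18+\frac18\right)\frac{r^3}{u^2}=\frac{r^3}{(2u)^2}.
\]
By c), all these bounds persist to the end of the segment. They cover $s(0)$ and every power of two $w$ with $r<w\le h$, as required.
\qed
\end{proof}

At $r=1$ the invariant gives $s(2)\le 1/4$. By Lemma~\ref{GadgetLemma}~i), the final halver leaves $s(0)\le 1/4+2\ve<1$. No stranger remains, and Theorem~\ref{Separator} is proved.

\section{Selection in $O(\log n)$ Time with $O(n)$ Messages on a Communication Network} \label{Selection}

Simulating the network of Theorem~\ref{Separator} costs $O(m\log m)$ messages, which is $O(n)$ once $m\le n/\lg n$. Three levels of regular sampling reduce every instance to this size. Let
\[
q=3\left\lceil \lg^{1/3} n\right\rceil ,
\]
and assume that $n$ is large enough that $n/\lg n\ge 3q^2$. (For the finitely many other $n$, use Step 1 below directly.) For a set $X$ of items, write $\rho_X(y)$ for the number of members of $X$ that are at most $y$.

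\medskip

\noindent{\bf Algorithm 1 for Finding the $k$th Smallest of a Set $X$ of $m\le n$ Items:}
\begin{enumerate}[1.]
\item If $m\le n/\lg n$, apply the network of Theorem~\ref{Separator} and return the maximum of its first $k$ outputs.
\item Otherwise cut $X$ into $g=\lceil m/q^2\rceil$ groups of $q^2$ items, the last possibly smaller. Sort each group. Let $Y$ consist of the items in positions $q,2q,3q,\ldots$ of the sorted groups.
\item Put $j=\lceil k/q\rceil$ and $i=j-g-1$. Recursively find the $i$th smallest member $\alpha$ and the $j$th smallest member $\beta$ of $Y$. Take $\alpha=-\infty$ if $i<1$, and $\beta=+\infty$ if $j>|Y|$.
\item Let $Z=\{x\in X:\alpha<x\le\beta\}$. Recursively find the $\big(k-\rho_X(\alpha)\big)$th smallest member of $Z$, and return it.
\end{enumerate}

Step 3 is well defined, since $j\ge1$ and $i\le j-1\le\lfloor m/q\rfloor=|Y|$.

\begin{lemma} \label{Sampling}
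Algorithm 1 returns the $k$th smallest member of $X$, and each of its recursive calls is on at most $3m/q$ items.
\end{lemma}
\begin{proof}
Step 1 is correct by Theorem~\ref{Separator}, so let $m>n/\lg n$. A group with exactly $c$ items $\le y$ contributes exactly $\lfloor c/q\rfloor$ items $\le y$ to $Y$. Summing over the groups,
\begin{equation} \label{Ranks}
q\,\rho_Y(y)\le\rho_X(y)<q\big(\rho_Y(y)+g\big)
\end{equation}
for every $y$, including $\pm\infty$. If $\alpha$ is finite, this gives $\rho_X(\alpha)<q(j-1)<k$, and otherwise $\rho_X(\alpha)=0<k$. If $\beta$ is finite, it gives $\rho_X(\beta)\ge qj\ge k$, and otherwise $\rho_X(\beta)=m\ge k$. So the wanted item lies in $Z$, with the rank used in Step 4.

In all cases $\rho_Y(\alpha)\ge i$ and $\rho_Y(\beta)\le j$. By (\ref{Ranks}) and $m\ge 3q^2$,
\[
|Z|=\rho_X(\beta)-\rho_X(\alpha)<q(j+g)-qi=q(2g+1)<\frac{2m}{q}+3q\le\frac{3m}{q}.
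\]
Also $|Y|\le m/q$. Both sets are smaller than $X$, so correctness follows by induction on $m$.
\qed
\end{proof}

Since $(3/q)^3n\le n/\lg n$, every call at recursion depth 3 stops in Step 1. A run on the $n$ inputs thus consists of at most $1+3+9+27=40$ calls.

\medskip

\noindent{\bf Implementation of Algorithm 1 on $\G$:}
The calls are executed one at a time. When a call starts, $X$ is held by $v_1,\ldots,v_m$, one item each, and all processors know $m$ and $k$. They keep these items during the recursive calls. When a call ends, its result is announced to all over the tree. Apart from recursion, the costs are as follows.
\begin{itemize}
\item Step 1 simulates $O(\log n)$ layers on at most $n/\lg n$ wires and computes one maximum. This takes $O(\log n)$ time and $O(n)$ messages.
\item In Step 2, the first processor of each group collects the items of the group one at a time, sorts them, and hands them back in order. The groups work in parallel, so this takes $O(q^2)=O(\log n)$ time and $O(m)$ messages. Even the local sorting needs only $O(q^2\log q)=O(\log n)$ comparisons.
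\item Steps 3 and 4 pack $Y$, compute the sum $\rho_X(\alpha)$, and pack $Z$. By Section~\ref{Def}, this takes $O(\log n)$ time and $O(n)$ messages.
\end{itemize}
With at most 40 calls, the totals are $O(\log n)$ time and $O(n)$ messages. This proves Theorem~\ref{MainClaim}.

\section{Concluding Remarks and Open Problems} \label{Remarks}

Berman and Fukuyama ask whether the factor $\log\log n$ in their message bound is necessary for time $O(\log n)$. By Theorem~\ref{MainClaim} it is not. Their network for reducing strangers can also be recovered, with a different constant in the depth, by stopping ours early. After $t$ segments there are $2s(0)<4m/2^t$ strangers. So for fixed $c>0$ and large $m$, the first $\lceil c\lg\lg m\rceil+2$ segments leave fewer than $m\lg^{-c}m$.

We have not optimized the constants, and the depth of the halvers makes them large. We do not know a comparably short proof of Theorem~\ref{MainClaim} that avoids halvers altogether.

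\section*{Appendix: Explicit Construction of a $1/384$-Halver}

The algorithm of \cite{BF15} has explicit wiring, obtained from the expanders of Gabber and Galil \cite{GG}. The same source makes ours explicit, by a standard eigenvalue argument. We need halvers on $2u$ wires only when $u$ is a power of two, so $u=a^2$ or $u=2a^2$ for an integer $a$.

We use the following form of the Gabber--Galil theorem \cite[Theorem~8.2]{HLW}. For $a\ge1$, consider the eight permutations of $\Z_a^2$ that send $(x,y)$ to
\[
(x\pm2y,\,y),\quad (x\pm(2y+1),\,y),\quad (x,\,y\pm2x),\quad (x,\,y\pm(2x+1)).
\]
The average $M$ of their matrices is symmetric, and $\|Mf\|\le\frac{5\sqrt2}{8}\|f\|$ in the Euclidean norm for every vector $f$ whose entries sum to zero.

If $u=2a^2$, act on $\Z_a^2\times\Z_2$ instead, pairing each of the eight permutations with both permutations of $\Z_2$. This only adds zeros to the spectrum of $M$, so the bound still holds. In either case, take all products of 49 of the permutations, with multiplicity, as the matchings between the two halves. There are at most $16^{49}$ of them. Their average is $A=M^{49}$, and $\|Af\|\le\ve\|f\|$ for zero-sum $f$, because $(5\sqrt2/8)^{49}<1/384$.

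Let $z\le u$. Let $U$ be the set of left wires that end with one of the $z$ largest items, and $V$ the set of right wires that do not. Then $|V|=u-z+|U|$. As in Lemma~\ref{Halver}, no matching joins $U$ to $V$. Splitting the two indicator vectors into their constant and zero-sum parts gives
\[
0=\mathbf 1_U^{\top}A\,\mathbf 1_V\ge\frac{|U||V|}{u}-\frac{\ve}{u}\sqrt{|U|\,(u-|U|)\,|V|\,(u-|V|)} .
\]
Hence $|U||V|\le\ve^2(u-|U|)(u-|V|)\le\ve^2uz$. If $|U|>\ve z$, then $|V|>u-z+\ve z\ge\ve u$, contradicting this bound. So $|U|\le\ve z$. The smallest items are treated symmetrically, and the network is an $\ve$-halver.

\begin{thebibliography}{99}

\bibitem{BF15}
Berman, P., Fukuyama, J.: Distributed selection in $O(\log n)$ time with $O(n\log\log n)$ messages. arXiv:1511.00715 (2015)

\bibitem{AKS}
Ajtai, M., Koml\'os, J., Szemer\'edi, E.: Sorting in $c\log n$ parallel steps. Combinatorica, vol.~3, pp.~1--19 (1983)

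\bibitem{Paterson}
Paterson, M.S.: Improved sorting networks with $O(\log N)$ depth. Algorithmica, vol.~5, pp.~75--92 (1990)

\bibitem{Seiferas}
Seiferas, J.: Sorting networks of logarithmic depth, further simplified. Algorithmica, vol.~53, pp.~374--384 (2009)

\bibitem{Pippenger}
Pippenger, N.: Selection networks. SIAM Journal on Computing, vol.~20, pp.~878--887 (1991)

\bibitem{JM}
Jimbo, S., Maruoka, A.: A method of constructing selection networks with $O(\log n)$ depth. SIAM Journal on Computing, vol.~25, pp.~709--739 (1996). See also: Selection networks with $8n\log_2 n$ size and $O(\log n)$ depth. RIMS K\^oky\^uroku, vol.~754, pp.~82--93 (1991)

\bibitem{MP80}
Munro, J.I., Paterson, M.S.: Selection and sorting with limited storage. Theoretical Computer Science, vol.~12, pp.~315--323 (1980)

\bibitem{CY85}
Cole, R., Yap, C.K.: A parallel median algorithm. Information Processing Letters, vol.~20, pp.~137--139 (1985)

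\bibitem{Tiskin}
Tiskin, A.: Parallel selection by regular sampling. In: Euro-Par 2010, LNCS, vol.~6272, pp.~393--399. Springer (2010)

\bibitem{Nowicki}
Nowicki, K.: Parallel multiple selection by regular sampling. arXiv:1611.05549 (2016)

\bibitem{Han}
Han, Y.: Optimal parallel selection. ACM Transactions on Algorithms, vol.~3, no.~4 (2007)

\bibitem{GG}
Gabber, O., Galil, Z.: Explicit constructions of linear-sized superconcentrators. Journal of Computer and System Sciences, vol.~22, pp.~407--420 (1981)

\bibitem{HLW}
Hoory, S., Linial, N., Wigderson, A.: Expander graphs and their applications. Bulletin of the American Mathematical Society, vol.~43, pp.~439--561 (2006)

\end{thebibliography}

\end{document}
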